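# Vanishing expected additive error for random generalized assignment problems with flexible jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Generalized Assignment Problem with Flexible Jobs, every job must be given to one capacitated agent, at a size chosen from an interval, so as to maximize profit. Rainwater, Geunes, and Romeijn gave a heuristic whose relative error tends to zero in the following model: the number of agents is fixed, the $n$ jobs are bounded and i.i.d., their revenue parameters are absolutely continuous given their requirements, and the capacities grow linearly at rates strictly above the feasibility threshold. In the same model, we give a deterministic heuristic that uses $O(n\log^2 n)$ arithmetic operations and whose expected *additive* error tends to zero. With probability one, it is eventually feasible with bounded additive error. The result covers distributions whose integrality gap does not tend to zero. For Lebesgue-almost every admissible vector of capacity rates, we also show that a slower polynomial-time algorithm has vanishing additive error with probability one, and is eventually exactly optimal if the fixed profits have a bounded conditional density.

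*Keywords:* Generalized assignment problem; Heuristics; Additive error; Probabilistic analysis; Coupling

## 1. Introduction

A supplier often has some latitude in how much to deliver against an order. It must then decide both which resource serves each order and how much of that resource the order receives. Rainwater, Geunes, and Romeijn [13] modeled this decision as the *Generalized Assignment Problem with Flexible Jobs* (GAPFJ), an extension of the Generalized Assignment Problem (GAP) with applications in steel production and sales force planning.

Even deciding feasibility of the GAPFJ is NP-complete. Following the work of Romeijn and Piersma [15] and Romeijn and Romero Morales [16] on the GAP, the authors of [13] therefore studied random instances with a fixed number of agents and $n$ i.i.d. jobs. Their main result [13, Theorems 3.5 and 3.7] is that, with probability one, a greedy heuristic is eventually feasible and loses $o(n)$ profit. Their proofs give somewhat more. The loss is bounded when requirements are agent-independent. In general it is at most of the order of a capacity reserve, which must tend to infinity but may do so arbitrarily slowly.

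Smaller errors are known under more restrictive assumptions. Dyer and Frieze [9] solved the GAP exactly with high probability when all coefficients are independent and uniform. Their method, like the knapsack analyses of Lueker [12] and Dyer and Frieze [8], rests on an integrality gap of order $\log^2 n/n$. Dey, Dubey, and Molinaro [7] used such gaps to analyze branch-and-bound, and Borst, Dadush, and Mikulincer [3] established them for certain logconcave and discrete uniform distributions. A second line of work is smoothed analysis. Beier and Vöcking [1] allow arbitrary weights, but only one capacity constraint. The general results of Beier and Vöcking [2] and Röglin and Vöcking [14] need random coefficients with bounded densities, together with an algorithm that is polynomial once those coefficients are rounded. Finally, Brinkop et al. [4] attain the optimal value on arbitrary instances with a fixed number of capacity constraints, but may violate these constraints slightly.

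None of these results gives feasible solutions with vanishing error throughout the model of [13]. There the requirements may be discrete, singular or dependent, and the integrality gap need not tend to zero (Example 2.4). In particular, the error cannot be shown to vanish by bounding it by the distance to the LP value.

Our main contribution is a heuristic whose additive error does vanish in this model. Under the hypotheses of [13], restated in Assumption 2.2, we prove that
$$\mathbb E\left(Z_n^*-Z_n^{\mathrm H}\right)\to0,$$
where $Z_n^*$ is the optimal value, $Z_n^{\mathrm H}$ is the heuristic value, and a failure to find a solution is charged the largest possible loss. The error is not divided by $n$, so the total expected loss becomes negligible compared with the profit of one job. The heuristic is deterministic, does not know the job distribution, and uses $O(n\log^2n)$ arithmetic operations. With probability one its error is also eventually bounded, which implies the guarantee of [13]. To our knowledge, the result is new for the classical GAP as well.

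The heuristic starts from the relaxation of Brinkop et al. [4], in which similar jobs are grouped and only their counts must be integral. We round this relaxation without violating any capacity by exchanging split jobs with lighter ones. Such exchanges are related to the grouping of Fernandez de la Vega and Lueker [10] and the rounding of Shmoys and Tardos [17]. The new ingredient is the analysis. We plant the lighter jobs into a random instance in a way that barely changes its distribution, and compare the heuristic on the modified instance with the optimum of the original one.

Section 2 states the model and derives some preliminary bounds. Section 3 develops the heuristic and proves the main result, Theorem 3.7. Section 4 gives stronger almost sure guarantees for almost all capacities, and Section 5 concludes.

## 2. The problem and its stochastic model

### 2.1. Model formulation

There are $m$ agents with capacities $b_1,\dots,b_m$. Each job $j=1,\dots,n$ must be given an agent $i$ and a size $v\in[\ell_{ij},u_{ij}]$. It then places a *load* $a_{ij}+v$ on agent $i$ and earns a *profit* $p_{ij}+r_{ij}v$. The GAPFJ maximizes total profit subject to the total load of each agent $i$ being at most $b_i$. Throughout, $M\ge1$ bounds the absolute values of all possible loads and profits of single jobs. We write $e$ for the all-ones vector and $e_i$ for the $i$th unit vector.

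For an integer $q\ge1$, let $\mathcal O=\{1,\dots,m\}\times\{0,\dots,q\}$ be the set of *options*, and let $\mathcal O_i$ be the options with first coordinate $i$. Option $o=(i,\tau)$ assigns job $j$ to agent $i$ at size $\ell_{ij}+(\tau/q)(u_{ij}-\ell_{ij})$. Its load and profit are denoted by $w_{oj}$ and $c_{oj}$. The option is *extreme* if $\tau\in\{0,q\}$. A *grid solution* chooses one option for each job.

**Lemma 2.1.** *A feasible instance with optimal value $Z_n^*$ has a feasible grid solution of value at least $Z_n^*-2mM/q$.*

**Proof.** Fix an optimal assignment. The optimal sizes solve one continuous knapsack problem per agent, so we may assume that each agent has at most one job strictly between its bounds. Round the sizes of these jobs down to the grid. No load increases, and each rounded job loses at most $2M/q$ profit. □

By [13, Theorem 2.1], the LP-relaxation of the GAPFJ can be written as follows, with $o$ restricted to the extreme options:
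$$\text{maximize }\sum_{j}\sum_{o}c_{oj}z_{oj}\tag{LP}$$
subject to
$$\sum_j\sum_{o\in\mathcal O_i}w_{oj}z_{oj}\le b_i\qquad i=1,\dots,m,$$
$$\sum_o z_{oj}=1\quad j=1,\dots,n,\qquad z\ge0.\tag{1}$$
We call a job *split* if more than one of its variables is positive. A vertex of (LP) has at most $n+m$ positive variables, so it splits at most $m$ jobs. By duality (see [13, Theorem 2.2]), the optimal value of a feasible (LP) is $Z_n^{\mathrm{LP}}=\min_{\lambda\ge0}\Psi_n(\lambda)$, where
$$\Psi_n(\lambda)=\lambda^\top b+\sum_{j=1}^nF_\lambda(X_j),\qquad F_\lambda(X_j)=\max_i\ \max_{v\in[\ell_{ij},u_{ij}]}\bigl(p_{ij}+r_{ij}v-\lambda_i(a_{ij}+v)\bigr),$$
and $X_j$ denotes the data of job $j$. The function $F_\lambda(X_j)$ is convex in $\lambda$ and $M$-Lipschitz in the norm $\|\cdot\|_1$.

### 2.2. Stochastic model and preliminary analysis

Write $X_j=(P_j,R_j,A_j,L_j,D_j)$, where each component is a vector indexed by the agents and the upper bounds on size are $L_j+D_j$.

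**Assumption 2.2.** The number $m$ is fixed, and the following conditions hold.

(i) The jobs $X_1,X_2,\dots$ are i.i.d. with a law $\mu$ of bounded support, and $R_j,L_j,D_j\ge0$.

(ii) The conditional law of $(P_j,R_j)$ given $(A_j,L_j,D_j)$ is absolutely continuous.

(iii) The capacities are $b=n\beta$, where
$$\Delta\equiv\min_{\lambda\ge0,\ \lambda^\top e=1}\Bigl(\lambda^\top\beta-\mathbb E\min_i\lambda_i(A_{i1}+L_{i1})\Bigr)>0.$$

All of these conditions are imposed in [13]. That paper also keeps $D_j$ away from zero. We do not, so the classical GAP is included as the case $D_j=0$.

Running times count arithmetic operations and comparisons on real numbers, with constants that may depend on $m$ and $M$. Ties between optimal solutions are broken by a fixed rule. Put
$$\Gamma=8M/\Delta,\qquad \Lambda=\{\lambda\ge0:\|\lambda\|_1\le\Gamma\},\qquad C=2mM(\Gamma+1).$$

Let $\bar w\le M$ be the largest absolute load in the instance. The *rounded solution* is obtained by finding an optimal vertex of (LP) with capacities $b-2m\bar we$ and giving each split job an arbitrary extreme option. The next lemma is the perturbation argument of [13, Lemma 3.6], applied with a constant reserve.

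**Lemma 2.3.** *There are events $\Omega_n$, with $1-\Pr(\Omega_n)$ exponentially small in $n$, on which the following statements hold for $n\ge8mM/\Delta$.*

(i) *The function $\Psi_n$ attains its minimum over $\lambda\ge0$, and all minimizers lie in $\Lambda$.*

(ii) *The rounded solution exists, is feasible, and has value at least $Z_n^{\mathrm{LP}}-C$.*

**Proof.** Define $\Delta_n$ like $\Delta$, with the expectation replaced by the average over the $n$ jobs, and let $\Omega_n=\{\Delta_n\ge\Delta/2\}$. The functions being averaged are bounded and uniformly Lipschitz on the simplex. Hoeffding's inequality on a finite net gives the probability bound.

Let $0\le\theta\le2mM$. The dual function for capacities $b-\theta e$ is $\Psi_n(\lambda)-\theta\|\lambda\|_1$. Since $F_\lambda(X_j)\ge-M-\min_i\lambda_i(A_{ij}+L_{ij})$, on $\Omega_n$ we have
$$\Psi_n(\lambda)-\theta\|\lambda\|_1\ge-nM+\tfrac14n\Delta\|\lambda\|_1.$$
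Its value at zero is at most $nM$, so it has minimizers and they all lie in $\Lambda$. Taking $\theta=0$ gives (i).

By duality, the problem with capacities $b-\theta e$ is feasible and has value at least $Z_n^{\mathrm{LP}}-\theta\Gamma$. Take $\theta=2m\bar w$. Rounding at most $m$ jobs changes the load of each agent by at most $2m\bar w$ and the profit by at most $2mM$. This proves (ii). □

The constant $C$ cannot be replaced by a quantity that tends to zero, even if the rounded solution is replaced by an optimal one. The following example adapts an observation made for the knapsack problem in [3].

**Example 2.4.** Let $m=2$, $A_{ij}=0$, $L_{ij}=D_{ij}=1$ and $\beta=(\frac12,2)$. Let the revenue parameters be independent and uniform, with $R_{ij}\in[0,1]$, $P_{1j}\in[7,8]$ and $P_{2j}\in[1,2]$. Then $\Delta\ge\frac12$.

For odd $n$, agent 1 receives at most $(n-1)/2$ jobs. In any feasible solution we can therefore make half a unit of its capacity available by reducing sizes, at a loss of at most $\frac12$. Moving half a job from agent 2 to agent 1, at size 1, then gains at least $(7-4)/2$. Hence $Z_n^{\mathrm{LP}}-Z_n^*\ge1$ for every odd $n$.

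## 3. A heuristic with vanishing additive error

### 3.1. Development of the heuristic

Fix integers $q,K\ge1$, and set
$$t=m|\mathcal O|=m^2(q+1),\qquad \rho=t/q^2.$$
A number $w$ is *frequent* for an extreme option $o$ if $w_{oj}=w$ for at least $n/q$ jobs. Two jobs $j$ and $j'$ belong to the same *class* if

- $\lfloor q^2w_{oj}\rfloor=\lfloor q^2w_{oj'}\rfloor$ and $\lfloor q^2c_{oj}\rfloor=\lfloor q^2c_{oj'}\rfloor$ for every option $o$; and
- whenever $w$ is frequent for an extreme option $o$, either both or neither of $w_{oj}$ and $w_{oj'}$ equal $w$.

The number of classes is bounded in terms of $m$, $M$ and $q$.

For each class $k$ and option $o$, order the jobs of the class by increasing $w_{oj}$, breaking ties by $p_{1j}$ and then by index. The first $K$ jobs, or all of them if there are fewer, are called *$(k,o)$-light*. Let $\mathcal L$ be the set of jobs that are light for some pair $(k,o)$. Its size is bounded independently of $n$.

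For a map $\sigma:\mathcal L\to\mathcal O$ and a set $\mathcal N$ of agents, let $\mathrm R(\sigma,\mathcal N)$ be the following mixed-integer problem. It uses all options and maximizes $\sum_{j,o}c_{oj}z_{oj}$ subject to (1) and
$$z_{\sigma(j)j}=1\qquad j\in\mathcal L,\tag{2}$$
$$\sum_j\sum_{o\in\mathcal O_i}w_{oj}z_{oj}\le b_i-\rho\,\mathbf 1_{\{i\in\mathcal N\}}\qquad i=1,\dots,m,\tag{3}$$
$$\sum_{j\in k}z_{oj}=y_{ko}\qquad\text{for all }k,o,\tag{4}$$
where only the variables $y_{ko}$ must be integral. Capacity is reserved only on the agents in $\mathcal N$. This distinction matters because, when loads are integers, even a tiny reserve may exclude an entire job.

**Heuristic – Rounding phase**

*Step 0.* Compute the rounded solution and record it, if it exists.

**Heuristic – Exchange phase with parameters $(q,K)$**

*Step 1.* Determine the classes and $\mathcal L$. Perform Steps 2 and 3 for every pair $(\sigma,\mathcal N)$.

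*Step 2.* Solve $\mathrm R(\sigma,\mathcal N)$, skipping the pair if it is infeasible. Fix an optimal $y$ and find an optimal vertex $z$ of the remaining linear program.

*Step 3.* Keep the options of all non-split jobs outside $\mathcal L$. Enumerate all choices of options for the other jobs. Record the best resulting solution that is feasible for the original capacities, if there is one.

The complete heuristic performs Step 0 and then runs the exchange phase for the pairs $(q,K)$ in order of increasing $q+K$, with ties broken by $q$. It stops after spending $n\log^2n$ operations on exchange phases and returns the best recorded solution. We denote the value of this solution by $Z_n^{\mathrm H}$.

**Lemma 3.1.** *Step 0 takes $O(n)$ operations. For fixed $q$ and $K$, the exchange phase takes $O(n\log n)$ operations on every instance whose loads and profits are bounded by $M$.*

**Proof.** See the Appendix. □

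Consequently, the exchange phase for any fixed pair $(q,K)$ is completed once $n$ is large enough. We next bound the number of split jobs. As in [4], it is essential that the bound does not depend on the number of classes.

**Lemma 3.2.** *The vertex found in Step 2 splits at most $t$ jobs.*

**Proof.** Form a bipartite graph by joining job $j$ of class $k$ to the node $(k,o)$ whenever $0<z_{oj}<1$, and discard isolated nodes. Suppose it has $f$ job nodes, $g$ other nodes, $n_e$ edges and $n_c$ components. The sums in (1) and (4) are integers, so every node has degree at least two. Thus $n_e\ge2f$ and every component contains a cycle. Each component involves only one class, so $g\le n_c|\mathcal O|$.

The edge weightings that sum to zero at every node form a space of dimension $n_e-f-g+n_c$, and this dimension is at least $n_c$. If it exceeded $m$, some nonzero weighting would also leave all $m$ total loads unchanged. We could then move $z$ in both directions along this weighting, which is impossible at a vertex. Hence $n_c\le m$ and
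$$f\le n_e-f\le m+g-n_c\le m+n_c(|\mathcal O|-1)\le t.\qquad\square$$

The following theorem gives a deterministic condition under which Step 3 loses very little.

**Theorem 3.3.** *Let $\omega$ be a feasible grid solution that leaves at least $\rho$ capacity unused on each agent in a set $\mathcal N$. Suppose that there are pairwise disjoint sets $S_{ko}$, one for each class $k$ and option $o$, such that*

(i) *$S_{ko}$ consists of $t$ jobs that are $(k,o)$-light;*

(ii) *if $j'\in S_{ko}$ and the agent of option $\omega(j')$ is not in $\mathcal N$, then all jobs of class $k$ have the same load under option $\omega(j')$.*

*Then the exchange phase records a solution whose value is at least that of $\omega$ minus $2\rho$.*

**Proof.** Let $\sigma$ be the restriction of $\omega$ to $\mathcal L$. Then $\omega$ is feasible for $\mathrm R(\sigma,\mathcal N)$, so the vertex $z$ found in Step 2 has at least its value.

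Let $y'_{ko}$ be the sum of $z_{oj}$ over the split jobs $j$ of class $k$. It is an integer, and $\sum_oy'_{ko}$ is the number of split jobs in that class. By Lemma 3.2, $y'_{ko}\le t$. Choose $y'_{ko}$ jobs from each set $S_{ko}$. Within each class, pair the chosen jobs with the split jobs. Now make two changes.

First, remove all fractional assignments and give option $o$ to the jobs chosen from $S_{ko}$. Split jobs are not in $\mathcal L$, so $w_{oj'}\le w_{oj}$ for every $j'\in S_{ko}$ and every split job $j$ of class $k$. The chosen jobs therefore use no more capacity than the fractional assignments they replace. Their profit is lower by at most $t/q^2=\rho$ in total.

Second, give each split job the option $\omega(j')$ vacated by its partner $j'$. Each such replacement changes a load and a profit by at most $1/q^2$. By (ii), the load does not change if the agent is outside $\mathcal N$. On an agent in $\mathcal N$, the total increase is at most the amount $\rho$ reserved in (3).

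The resulting solution is feasible and loses at most $2\rho$. It differs from $z$ only on light and split jobs, so it is among those enumerated in Step 3. □

### 3.2. Average case analysis of the heuristic

We do not show that an optimal solution satisfies the conditions of Theorem 3.3. Instead, we create these conditions by replacing a bounded number of jobs. Three lemmas control the effect of this replacement. Assumption 2.2 is in force throughout.

#### 3.2.1. Home assignments

Let $\Phi(\lambda)=\lambda^\top\beta+\mathbb EF_\lambda(X_1)$. Since $\Phi(\lambda)\ge-M+\Delta\|\lambda\|_1$ and $\Phi(0)\le M$, its set $\Lambda^*$ of minimizers over $\lambda\ge0$ is a nonempty compact subset of $\Lambda$. Fix $\lambda^*\in\Lambda^*$.

By absolute continuity, almost every job $X$ has $R_i\ne\lambda_i^*$ for all $i$, and no two agents tie in the maximum that defines $F_{\lambda^*}(X)$. That maximum is thus attained by a unique agent and a unique size, which is an endpoint. We call this pair the *home* of the job. It is given by an extreme option, the *home option*; we take $\tau=0$ if the size interval is a single point. Let $h(X)$, $\xi(X)$ and $c^0(X)$ be the home agent, load and profit, and put $W(X)=\xi(X)e_{h(X)}$.

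**Lemma 3.4.**

(i) *For almost every $X$, we have $F_\lambda(X)=c^0(X)-\lambda^\top W(X)$ for all $\lambda\in\Lambda^*$.*

(ii) *If $\lambda_n$ minimizes $\Psi_n$, then $\operatorname{dist}(\lambda_n,\Lambda^*)\to0$ with probability one.*

(iii) *For fixed $q$, with probability one, a best feasible grid solution places all but $o(n)$ jobs at home.*

**Proof.** (i) Fix $\lambda\in\Lambda^*$. The function $\Phi$ is constant on the segment from $\lambda^*$ to $\lambda$. The midpoint convexity inequality for $F$ on this segment therefore holds with equality in expectation, and hence almost surely. So $F$ is affine on the segment for almost every $X$. The stated formula holds near $\lambda^*$ because the home is unique, and it extends to the whole segment. Apply this argument to a countable dense subset of $\Lambda^*$ and use continuity.

(ii) By the strong law of large numbers and the Lipschitz property, $\Psi_n/n\to\Phi$ uniformly on $\Lambda$ with probability one. By Lemma 2.3 and the Borel–Cantelli lemma, $\lambda_n\in\Lambda$ for all large $n$. This gives (ii), and also $\Psi_n(\lambda^*)-Z_n^{\mathrm{LP}}=o(n)$.

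(iii) Define the *deficit* of option $o\in\mathcal O_i$ for job $j$ as $F_{\lambda^*}(X_j)-(c_{oj}-\lambda_i^*w_{oj})\ge0$. In a feasible grid solution, the deficits sum to at most $\Psi_n(\lambda^*)$ minus the value of the solution. The rounded solution is a grid solution, so for a best one this sum is at most $\Psi_n(\lambda^*)-Z_n^{\mathrm{LP}}+C=o(n)$.

Let $\delta(X_j)$ be the least deficit of an option that does not place job $j$ at home, or $\infty$ if there is none. It is almost surely positive. For any $\theta>0$, the number of jobs away from home is at most
$$|\{j:\delta(X_j)\le\theta\}|+o(n)/\theta.$$
Divide by $n$, let $n\to\infty$, and then let $\theta\downarrow0$. □

#### 3.2.2. Planting jobs and restoring loads

We write $d_{\mathrm{TV}}$ for total variation distance. The next lemma is a standard size-biasing calculation.

**Lemma 3.5.** *Let $B_1,\dots,B_T$ be sets of jobs, each of $\mu$-measure $\kappa/n$. Start from an i.i.d. sample of size $n$. For $s=1,\dots,T$, overwrite an independent uniformly chosen position with an independent draw from $\mu(\cdot\mid B_s)$. The resulting law is within total variation distance $T/(2\sqrt\kappa)$ of $\mu^n$.*

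**Proof.** One overwrite, applied to $\mu^n$, produces a law with density $N_s/\kappa$, where $N_s$ counts the jobs in $B_s$. Under $\mu^n$, this count has mean $\kappa$ and variance at most $\kappa$. The distance is therefore $\frac12\mathbb E|N_s/\kappa-1|\le1/(2\sqrt\kappa)$. Applying the same random operation to two laws does not increase their distance, so the triangle inequality gives the claim. □

Planting changes the total home loads. We undo this change by resampling some further jobs, using Ornstein's coupling of random walks (see Lindvall [11]).

Let $\pi_i=\Pr(h(X)=i)$. If $\pi_i>0$, let $\nu_i$ be the law of $\xi(X)$ given $h(X)=i$, and let $\mathbb H_i$ be the closed subgroup of $\mathbb R$ generated by the differences of points in its support. If $\pi_i=0$, let $\mathbb H_i=\{0\}$. Define
$$\mathcal N^*=\{i:\mathbb H_i=\mathbb R\}.$$
For $i\notin\mathcal N^*$ the group $\mathbb H_i$ is discrete. If also $\pi_i>0$, then the support of $\nu_i$ is a bounded subset of a coset of $\mathbb H_i$, and so is finite.

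From now on we discard a $\mu$-null set of jobs. Every remaining job $X$ has a unique home, satisfies Lemma 3.4(i), and has $\pi_{h(X)}>0$ and $\xi(X)\in\operatorname{supp}\nu_{h(X)}$. Moreover, if $h(X)\notin\mathcal N^*$, its home option and home load form one of finitely many pairs, each of positive probability. All jobs drawn below have laws absolutely continuous with respect to $\mu$, so they avoid the discarded set almost surely.

**Lemma 3.6.** *For every $T$ and all $\rho,\varepsilon>0$ there is an integer $N$ with the following property. Given any two lists $x_1,\dots,x_T$ and $x'_1,\dots,x'_T$ of jobs, there is a coupling of samples $(U_1,\dots,U_N)$ and $(U'_1,\dots,U'_N)$, each with law $\mu^N$, such that the vector*
$$d=\sum_{s=1}^T\bigl(W(x_s)-W(x'_s)\bigr)+\sum_{s=1}^N\bigl(W(U_s)-W(U'_s)\bigr)$$
*satisfies, with probability at least $1-\varepsilon$,*
$$d_i=0\quad(i\notin\mathcal N^*),\qquad \rho<d_i<2\rho\quad(i\in\mathcal N^*).\tag{5}$$

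**Proof.** We construct the coupling in two stages, both measurable in the given lists. Agents with $\pi_i=0$ always have $d_i=0$ and can be ignored. During the construction, $d$ denotes the running difference.

The first stage equalizes the numbers of jobs with each home agent. Let $V_r$ be the vector of these numbers in an i.i.d. sample of size $r$. The multinomial formula gives
$$\Pr(V_{r-1}+e_i=a)=\frac{a_i}{r\pi_i}\Pr(V_r=a).$$
As in Lemma 3.5, it follows that $d_{\mathrm{TV}}(V_{r-1}+e_i,V_r)\le1/(2\sqrt{r\pi_i})$. Apply this bound $T$ times. The count vector of either list, extended by $N_1$ i.i.d. jobs, is then within distance $O(T/\sqrt{N_1})$ of $V_{N_1+T}$.

For $N_1$ large enough, we can thus couple the two count vectors to agree with probability at least $1-\varepsilon/2$. Draw the first $N_1$ jobs of each sample conditionally on its counts. If the counts agree, each $d_i$ is a sum of differences of points in $\operatorname{supp}\nu_i$. Hence $d_i\in\mathbb H_i$ and $|d_i|\le\bar d\equiv2M(N_1+T)$.

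In the second stage, repeatedly draw an agent $i$ with probability $\pi_i$. If $d_i$ already satisfies (5), append the same draw from $\mu(\cdot\mid h=i)$ to both samples. Otherwise append two independent draws from this law. Each sample remains i.i.d. with law $\mu$. Observed at the times when agent $i$ is drawn, $d_i$ performs a random walk with bounded symmetric steps until it reaches its target. The support of the steps generates $\mathbb H_i$ as a closed group.

By the theorem of Chung and Fuchs [6], a mean-zero random walk on $\mathbb R$ started at zero almost surely visits every open set that meets the closed group generated by the support of its steps. If $\mathbb H_i$ is discrete, such a walk therefore visits all of the finite set $\mathbb H_i\cap[-\bar d,\bar d]$ within finite time. If $\mathbb H_i=\mathbb R$, then within finite time its range meets every open interval of length $\rho$ in $[-\bar d,\bar d+2\rho]$.

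In both cases, the time needed to reach the target is bounded by an almost surely finite random variable whose law does not depend on the starting value of $d_i$. A fixed number $N_2$ of rounds thus suffices for all agents with probability at least $1-\varepsilon/2$. Take $N=N_1+N_2$. □

#### 3.2.3. The performance guarantee

Define the error as $\mathcal E_n=Z_n^*-Z_n^{\mathrm H}$ if the heuristic returns a solution, and as $\mathcal E_n=2Mn$ otherwise. In all cases $0\le\mathcal E_n\le2Mn$.

**Theorem 3.7.** *Under Assumption 2.2, the heuristic uses $O(n\log^2n)$ operations and has the following properties.*

(i) *With probability one, for all sufficiently large $n$ it returns a feasible solution with $\mathcal E_n\le C$.*

(ii) $\displaystyle\lim_{n\to\infty}\mathbb E\,\mathcal E_n=0.$

**Proof.** The operation count follows from Lemma 3.1 and the stopping rule. Claim (i) follows from Lemma 2.3 and the Borel–Cantelli lemma. To prove (ii), fix $\varepsilon>0$.

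*Choice of parameters.* Choose $q$ such that:

(a) $2mM/q+2(\Gamma+1)\rho\le\varepsilon/2$;

(b) each of the finitely many pairs (home option, home load) with home agent outside $\mathcal N^*$ has probability greater than $1/q$;

(c) none of the $2m$ extreme loads has an atom of mass exactly $1/q$.

Conditions (a) and (b) hold for all large $q$. Condition (c) holds for infinitely many $q$: the extreme loads do not depend on $q$, their atoms have total mass at most $2m$, and $\sum1/q$ diverges.

By (c), the masses of these atoms are bounded away from $1/q$. The Glivenko–Cantelli theorem then shows that, with probability tending to one, the frequent values are exactly the atoms of mass greater than $1/q$. This remains true if a bounded number of jobs is changed. In that event the classes are induced by a fixed finite partition of the space of jobs. We call its parts of positive measure *cells*; almost surely every job lies in a cell.

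Let $T$ be $t|\mathcal O|$ times the number of cells. Choose $\kappa$, and then $K$, so that
$$\frac{T}{2\sqrt\kappa}\le\varepsilon,\qquad \frac{T(\kappa+T)}{K}\le\varepsilon.\tag{6}$$
Let $N$ be given by Lemma 3.6. None of these parameters depends on $n$. We take $n$ large enough that the heuristic completes the exchange phase for $(q,K)$.

*The modified instance.* For each cell $k$ and option $o$, order the cell lexicographically by $(w_o,p_1)$. The law of $p_1$ has no atoms. For large $n$, this order therefore has an initial segment $B_{ko}$ of measure exactly $\kappa/n$.

Let $I=(X_1,\dots,X_n)$. Independently of $I$, draw $T+N$ independent uniform positions in $\{1,\dots,n\}$, and let $J$ be the set of these positions. Overwrite the first $T$ positions with independent *planted* jobs, $t$ from each law $\mu(\cdot\mid B_{ko})$. Call the result $I''$.

If the $T+N$ positions are not distinct, put $I'=I''$. Otherwise apply Lemma 3.6 with the overwritten jobs as the first list and the planted jobs as the second. The jobs at the last $N$ positions are an i.i.d. sample independent of everything else drawn so far, so we may use them as $(U_s)$. Draw $(U'_s)$ from its conditional law under the coupling and put it in their place. This gives an instance $I'=(X'_1,\dots,X'_n)$.

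Given the positions, the planted jobs, and the jobs of $I$ outside the last $N$ positions, both samples have law $\mu^N$. Hence $I'$ and $I''$ have the same law. Lemma 3.5 and (6) give
$$d_{\mathrm{TV}}(I',I)\le\varepsilon.\tag{7}$$

*A good event.* When $I\in\Omega_n$, let $\omega$ be a best feasible grid solution of $I$, and let $\lambda_n$ minimize its dual function. Let $\mathcal G$ be the event that:

1. $I\in\Omega_n$, the positions are distinct, and the classes of $I'$ are induced by the cells;
2. $\omega$ places every job in $J$ at home;
3. some $\bar\lambda\in\Lambda^*$ satisfies $2M(T+N)\|\lambda_n-\bar\lambda\|_1\le\varepsilon/2$;
4. the vector $d=\sum_{j\in J}(W(X_j)-W(X'_j))$ satisfies (5);
5. every set $B_{ko}$ contains at most $K$ jobs of $I'$.

Condition 1 holds with probability tending to one. So does condition 2, by Lemma 3.4(iii), since $J$ has bounded size and is independent of $I$. So does condition 3, by Lemma 3.4(ii). Condition 4 fails with probability at most $\varepsilon+o(1)$.

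For condition 5, recall that $I'$ has the law of $I''$. The expected number of its jobs in $B_{ko}$ is therefore at most $\kappa+T$. There are at most $T$ such sets, so by Markov's inequality and (6) the condition fails with probability at most $\varepsilon$. Thus
$$\Pr(\mathcal G)\ge1-2\varepsilon-o(1).\tag{8}$$

*Comparison of the two instances.* Assume that $\mathcal G$ occurs, and put $\gamma=\sum_{j\in J}(c^0(X'_j)-c^0(X_j))$. Define a grid solution $\omega'$ of $I'$ by giving the jobs in $J$ their home options and following $\omega$ elsewhere. By condition 2, its value is that of $\omega$ plus $\gamma$, and its load vector is that of $\omega$ minus $d$. By (5), it is feasible and leaves at least $\rho$ unused on every agent in $\mathcal N^*$.

Let $S_{ko}$ consist of the $t$ jobs planted from $B_{ko}$. These sets are disjoint. Since $B_{ko}$ is an initial segment containing at most $K$ jobs, the members of $S_{ko}$ are $(k,o)$-light. Suppose one of them has its home agent outside $\mathcal N^*$. By (b), its home load is frequent for its home option, so all jobs of its class have the same load under that option. Theorem 3.3 therefore applies to $\omega'$ with $\mathcal N=\mathcal N^*$. Together with Lemma 2.1, it gives
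$$Z_n^{\mathrm H}(I')\ge Z_n^*(I)+\gamma-2mM/q-2\rho.\tag{9}$$

Next, evaluate the dual function of $I'$ at $\lambda_n$. Condition 3 and Lemma 3.4(i) give
$$\begin{aligned}
Z_n^{\mathrm{LP}}(I')&\le Z_n^{\mathrm{LP}}(I)+\sum_{j\in J}\bigl(F_{\lambda_n}(X'_j)-F_{\lambda_n}(X_j)\bigr)\\
&\le Z_n^{\mathrm{LP}}(I)+\gamma+\bar\lambda^\top d+\varepsilon/2\\
&\le Z_n^{\mathrm{LP}}(I)+\gamma+2\Gamma\rho+\varepsilon/2.
\end{aligned}$$
Subtracting (9) cancels $\gamma$. By (a), on $\mathcal G$ we obtain
$$Z_n^{\mathrm{LP}}(I')-Z_n^{\mathrm H}(I')\le Z_n^{\mathrm{LP}}(I)-Z_n^*(I)+\varepsilon.\tag{10}$$

*Taking expectations.* For any instance, define
$$G^*=\min\{C,\ Z_n^{\mathrm{LP}}-Z_n^*\},\qquad G^{\mathrm H}=\min\{C,\ Z_n^{\mathrm{LP}}-Z_n^{\mathrm H}\},$$
with the value $C$ when the corresponding solution does not exist. Then $0\le G^*\le G^{\mathrm H}\le C$. By (7), (8) and (10),
$$\mathbb EG^{\mathrm H}(I)\le\mathbb EG^{\mathrm H}(I')+C\varepsilon\le\mathbb EG^*(I)+(1+3C)\varepsilon+o(1).$$
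On $\Omega_n$, Lemma 2.3 shows that $\mathcal E_n=G^{\mathrm H}(I)-G^*(I)$. Hence
$$\mathbb E\,\mathcal E_n\le\mathbb E\bigl(G^{\mathrm H}(I)-G^*(I)\bigr)+2Mn\bigl(1-\Pr(\Omega_n)\bigr)\le(1+3C)\varepsilon+o(1).$$
Neither $C$ nor the heuristic depends on $\varepsilon$, so (ii) follows. □

## 4. Stronger guarantees for almost all capacities

Theorem 3.7 holds for every $\beta$ with $\Delta>0$, but gives no rate of convergence. If we exclude a null set of capacities and allow more time, a more elementary argument gives any polynomial rate with probability one. It combines the usual rounded dynamic program with averaging over $\beta$. The passage to exact optimality is the isolation argument used by Beier and Vöcking [2].

Fix an integer $\alpha\ge1$, and put $q=n^{\alpha+1}$ and $\eta=n^{-\alpha-3}$. Round each load $w_{oj}$ up to a multiple of $\eta$. Find the best grid solution that is feasible for the rounded loads, by dynamic programming over the jobs with the vector of total loads as the state. Finally, keep its assignment and optimize the sizes for the true data, as in [13, Section 4.1.2]. There are $O((n/\eta)^m)$ states per job, so the algorithm uses $n^{O(m\alpha)}$ operations.

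**Theorem 4.1.** *Let $m$ be fixed and let $\mu$ satisfy Assumption 2.2(i)–(ii). For Lebesgue-almost every $\beta$ with $\Delta>0$, the following statements hold with probability one for all sufficiently large $n$.*

(i) *The algorithm of this section returns a feasible solution of value at least $Z_n^*-n^{-\alpha}$.*

(ii) *If $\alpha\ge3$ and the conditional density of $P_j$ given $(R_j,A_j,L_j,D_j)$ is bounded by a constant, this solution is optimal.*

**Proof.** (i) Fix a sequence of jobs. Let $g_n(\beta)$ be $Mn+1$ plus the optimal value for capacities $n\beta$, or zero if that instance is infeasible. This function is nondecreasing, is at most $2Mn+1$, and is at least 1 on feasible instances. For an axis-parallel unit cube $Q$,
$$\int_Q\bigl(g_n(\beta)-g_n(\beta-\eta e)\bigr)\,d\beta\le(2Mn+1)\operatorname{vol}\bigl(Q\setminus(Q-\eta e)\bigr)\le(2Mn+1)m\eta.$$
By Markov's inequality, the bound
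$$g_n(\beta)-g_n(\beta-\eta e)\le\tfrac12n^{-\alpha}\tag{11}$$
fails on a subset of $Q$ of measure $O(n^{-2})$. Apply the Borel–Cantelli lemma, cover $\mathbb R^m$ by countably many cubes, and use Fubini's theorem. It follows that, for almost every $\beta$, with probability one (11) holds for all large $n$.

If $\Delta>0$, the instance is eventually feasible by Lemma 2.3. By (11), it then remains feasible with capacities $b-n\eta e$, and its value decreases by at most $\frac12n^{-\alpha}$. Every grid solution feasible for these reduced capacities is considered by the dynamic program. By Lemma 2.1, the error is at most $\frac12n^{-\alpha}+2mM/q$, which is at most $n^{-\alpha}$ for large $n$.

(ii) Let $Y_{ij}$ be the best value of a feasible solution that assigns job $j$ to agent $i$, not counting the term $P_{ij}$. Put $Y_{ij}=-\infty$ if there is no such solution. This quantity does not depend on the vector $P_j$.

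Suppose two different assignments both attain values within $n^{-\alpha}$ of $Z_n^*$. They give some job $j$ to different agents $i$ and $i'$. Then $Y_{ij}$ and $Y_{i'j}$ are finite, and
$$|P_{ij}-P_{i'j}+Y_{ij}-Y_{i'j}|\le n^{-\alpha}.$$
Given all other data, $P_j$ has a bounded density on a bounded set, so $P_{ij}-P_{i'j}$ has a bounded density. A union bound over $j$, $i$ and $i'$ shows that two such assignments exist with probability $O(n^{1-\alpha})$, which is summable. By (i), the algorithm therefore eventually finds the optimal assignment. Its last step then finds optimal sizes. □

## 5. Summary and concluding remarks

In the stochastic model of [13], we have shown that the GAPFJ can be solved in $O(n\log^2n)$ operations with an additive error that is eventually bounded with probability one and tends to zero in expectation. The proof needs only a bounded integrality gap. The LP value serves as a common reference for two nearly identically distributed instances, and cancels when expectations are taken.

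These guarantees are theoretical. The enumeration in the exchange phase involves very large constants, and we make no claim about practical performance. Theorem 3.7(ii) also gives no rate. We do not know whether a polynomial-time algorithm can achieve vanishing error with probability one for every admissible $\beta$; Theorem 4.1 does so only outside a null set. A further question concerns agents with several resources, where the jobs of a class can no longer be totally ordered by load.

## Appendix

**Proof of Lemma 3.1.** We use two published results.

(A) Consider a linear program whose nonnegative variables are partitioned into groups, each summing to one, and which has a fixed number of further linear constraints. It can be solved with a number of operations linear in the number of variables (Zemel [19]).

(B) In fixed dimension, a finite convex function can be minimized over the integer points of a ball of radius $n$ about the origin using $O(\log n)$ comparisons between function values, and further work polynomial in $\log n$ (Chirkov et al. [5]; see also Veselov et al. [18]).

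When the groups in (A) have bounded size, an optimal vertex can also be found in linear time. Suppose there are $r$ further constraints. As long as $r+1$ groups each contain two positive variables, there is a nonzero shift of weight within these pairs that leaves the $r$ left-hand sides unchanged. Follow it, in a direction that does not decrease the objective, until a variable vanishes. Each such step takes constant time and removes a positive variable. When at most $r$ such groups remain, fix all zero variables and find an optimal vertex of the resulting face, which is a problem of bounded size. This proves the claim for Step 0.

Now fix $q$ and $K$. Step 1 takes $O(n\log n)$ operations by sorting; the floors have bounded range and can be found by comparisons. The number of pairs $(\sigma,\mathcal N)$ is bounded. By Lemma 3.2, each execution of Step 3 takes $O(n)$ operations. It remains to find an optimal $y$ in Step 2. This vector has bounded dimension, and every feasible $y$ has Euclidean norm at most $n$.

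For real $y$, and $z$ satisfying (1) and (2), let $\zeta(z,y)\ge0$ be the largest violation of (3) and (4). Let $\zeta^*(y)$ be its minimum over $z$, and let $c^*(y)$ be the largest profit among the minimizers. Both can be computed in $O(n)$ operations by (A), since a bounded variable for the violation can be represented by one more group.

For each $\Theta>0$, the function
$$\psi_\Theta(y)=\min_z\Bigl(\Theta\,\zeta(z,y)-\sum_{j,o}c_{oj}z_{oj}\Bigr)$$
is finite and convex. For each $y$, it equals $\Theta\zeta^*(y)-c^*(y)$ once $\Theta$ is large enough, because the underlying polyhedron has finitely many vertices.

For given $n$, the algorithm in (B) has a finite decision tree, so only finitely many points can be queried. Take $\Theta$ so large that, on these points and on all integer points of the ball, comparing values of $\psi_\Theta$ is the same as comparing the pairs $(\zeta^*,-c^*)$ lexicographically. We can then run (B) without knowing $\Theta$, at a cost of $O(n)$ operations per comparison.

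If the resulting $y$ has $\zeta^*(y)>0$, then $\mathrm R(\sigma,\mathcal N)$ is infeasible. Otherwise $y$ is optimal, and one more application of (A) gives the required vertex. The total is $O(n\log n)$ operations. □
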